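# Compass-Free Bearing-Only Visual Homing in Every 3-D Scene from Ten Home Bearings Not on a Cubic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bearing-based visual homing for a velocity-controlled holonomic robot that has no compass, no range information, and no memory other than a picture taken at home. We give a continuous control law which, in 3-D, brings the robot to the home location from everywhere, provided that the home bearings do not lie on a cubic curve. Ten generic bearings satisfy this condition. The distance to home decreases strictly, and the ranges of the landmarks are arbitrary. Planar scenes and critical surfaces, where the relative pose can be ambiguous, are therefore included. For almost every home picture, variants of the law tolerate $k$ arbitrary outliers among $4k+10$ landmarks, or among $4k+69$ landmarks if correspondences are unknown. With nine landmarks, or with one quarter of outliers, there are open sets of home pictures for which no memoryless compass-free law decreases the distance in every scene. Finally, in 2-D with at least three distinct home bearings, a continuous memoryless law that globally stabilizes home in all scenes not concyclic with it exists if and only if home is in the convex hull of the landmarks.

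## I. INTRODUCTION

A robot records the directions of some landmarks at a home location, and is then carried elsewhere and turned by an unknown rotation. It sees the same landmarks again, but knows neither how far they are nor how its two pictures are oriented with respect to each other. Compass-free visual homing asks for a rule that converts the two pictures into a velocity and eventually brings the robot back. Homing from a stored picture is a classical model of insect navigation [3] and a building block for navigation along routes of images [4].

***Previous work.*** When a compass aligns the two pictures, the problem is well understood. Tron and Daniilidis [1] proved global convergence for a family of range-free gradient laws. The family includes the Average Landmark Vector (ALV) method [2], which needs no correspondences. They left two questions that we take up here: removing the compass by means of epipolar geometry, and robustness to outliers. The later extension to a limited field of view [5] still assumes a compass.

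One way to avoid the compass is to compare the angles between landmarks. In the plane, [6] combines two such laws in a planning framework. The methods of [7], [8] move the robot closer to home but, as discussed in [1], do not establish global convergence. Laws that seek a weighted Fermat–Weber point [9], [10] do converge, but their goal is always in the convex hull of the landmarks. This excludes the common case in which all the landmarks are in front of the camera.

A second line of work feeds back the relative pose, which can be obtained from the essential matrix [11], [12]; see [13] for recent certified regions of attraction of hybrid schemes. These results presuppose a correct or approximately correct pose. The pictures determine the essential matrix if no quadric contains the landmarks and both viewpoints. On planes and other critical surfaces they may not, however many landmarks are used, and the estimation is ill-conditioned nearby [14], [15]. For targets known to be planar, [16] gives a locally stable law. Closest to our approach, Malis and Vargas [17] control the camera with the mean of the two solutions of a homography decomposition. We know of no earlier memoryless law that is proved to converge globally for arbitrary ranges when home may lie outside the convex hull.

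***Paper contributions.*** Our main observation is that the ambiguity does not have to be resolved. If the home bearings are not on a cubic and the robot is away from home, then the home directions of *all* the poses that explain the two pictures lie in an open half-space. In §III we prove this and derive one continuous law that decreases the distance to home in every 3-D scene. In §IV we extend the law, for generic home pictures, to outliers and unknown correspondences. In §V we show that its tolerance to noise does not vanish near critical scenes. In §VI we prove that, among laws that decrease the distance in every scene for almost every home picture, neither the number ten nor the outlier fraction $1/4$ can be improved. In §VII we show that in 2-D no number of landmarks allows a continuous memoryless law to handle all non-concyclic scenes with home outside the convex hull.

We borrow three ideas. Lemma III.1 is a known form of the positive-depth constraint [18]. The alternative between a homography and a quadratic transformation in Appendix A comes from the theory of critical surfaces [14], [15]. The use of the index in §VII follows the classical obstructions to continuous stabilization [19], [20].

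## II. NOTATION AND DEFINITIONS

We work in $\mathbb R^d$, with $d=3$ except in §VII. The home location is the origin, and the world frame is that of the home picture. The landmarks are $x_i=r_ig_i$, $i=1,\dots,N$. The tuple $g=(g_i)$ of unit vectors is the *snapshot*, and is known. The tuple of ranges $r_i>0$ is the *scene*, and is unknown. We put $r_{\max}=\max_i r_i$.

A robot with location $x$ and attitude $R\in SO(d)$ measures the bearings $b_i=R(x_i-x)/\|x_i-x\|$. For $x\ne0$, its *home direction* is $h=-Rx/\|x\|$. With $\rho_i=r_i/\|x\|$, we have
$$\|\rho_iRg_i+h\|\,b_i=\rho_iRg_i+h. \tag{1}$$
A *pose* is a pair $(R,h)$ of a rotation and a unit vector. It *generates* $b_i$ if (1) holds for some $\rho_i\ge0$. The value $\rho_i=0$ is the limit of a distant robot. If $x=x_i$, then (1) allows any $b_i$, and this is our convention for an undefined bearing.

A *control law* is a map $u(b,g)\in\mathbb R^d$ such that
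$$u(Ab,Bg)=Au(b,g)\quad\text{for all }A,B\in SO(d). \tag{2}$$
Thus a law is memoryless, and does not depend on the orientation of either picture. The robot moves according to $\dot x=R^Tu(b,g)$. By (2), this velocity does not depend on $R$, so the attitude may vary arbitrarily.

We allow two disturbances. Under *occlusions*, the law is applied at each instant to the landmarks in a *visible set*, chosen arbitrarily from a given family. Under *$k$ outliers*, up to $k$ of the $b_i$ are replaced at each instant by arbitrary unit vectors. Let $F(x)$ be the convex hull of all the velocities that can result at $x$. A *trajectory* is an absolutely continuous solution of
$$\dot x\in F(x). \tag{3}$$
This includes arbitrary switching and its chattering limits. For a continuous law, $F$ is bounded and upper semicontinuous with compact convex values, so trajectories exist for all $t\ge0$ [21]. Without disturbances and away from the landmarks, (3) is an ordinary differential equation.

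**Problem II.1.** Find a continuous control law for which the origin is globally asymptotically stable in every scene.

A law is *homeward* in a scene if $h^Tu>0$ for every $x\ne0$ and every measurement that can occur there. Note that $\frac{d}{dt}\|x\|=-h^Tu$.

Finally, $\angle(a,b)\in[0,\pi]$ is the angle between two vectors, $P_h=I-hh^T$, and $[h]_\times$ is the cross-product matrix. A *conic* or *cubic* is the zero set of a nonzero homogeneous polynomial on $\mathbb R^3$ of degree two or three.

## III. CONTROL OF A HOLONOMIC ROBOT IN 3-D

By (1), the bearing $b_i$ lies on a shortest arc from $Rg_i$ to $h$. We measure violations of this condition by
$$\ell(a,\beta,h)=\angle(a,\beta)+\angle(\beta,h)-\angle(a,h)\ge0,$$
and define the cost of a pose as
$$\varphi(R,h)=\sum_{i=1}^N\ell(Rg_i,b_i,h). \tag{4}$$
A pose is *consistent* if its cost is zero. We denote by $\mathcal H$ the compact set of home directions of the consistent poses.

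Instead of selecting a minimizer of $\varphi$, our law considers the worst case over all poses, penalized by their costs:
$$u=\arg\max_{v\in\mathbb R^d}\Big(\kappa(v)-\tfrac12\|v\|^2\Big),\qquad \kappa(v)=\min_{(R,h)}\big(h^Tv+\varphi(R,h)\big). \tag{5}$$
The function $\kappa$ is concave and 1-Lipschitz, so the maximizer is unique and $\|u\|\le1$. The substitution $(R,h)\mapsto(ARB^T,Ah)$ proves (2). At home, every $h$ belongs to $\mathcal H$, so $\kappa(v)=-\|v\|$ and $u=0$.

The first two lemmas hold for $d=2,3$.

**Lemma III.1.** (i) If $\ell(a,\beta,h)=0$, then $h^T(\beta-a)\ge0$, with equality only if $\beta=a$. For $d=3$, also $\det(\beta,h,a)=0$.

(ii) If $(R,h)$ generates $b_i$, then $\ell(Rg_i,b_i,h)=0$. If in addition $b_i=Rg_i$, then $Rg_i=\pm h$.

*Proof.* In (i) we have $\angle(\beta,h)=\angle(a,h)-\angle(a,\beta)$, and equality in the spherical triangle inequality puts the three vectors on a great circle.

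For (ii), if $Rg_i=-h$, then $\ell$ vanishes for every $b_i$. Otherwise $b_i$ is a normalized non-negative combination of $Rg_i$ and $h$, so it lies on the arc between them. If $b_i=Rg_i$, then (1) makes $h$ a multiple of $Rg_i$. ∎

Summing the inequality in (i) over the landmarks shows that the ALV law with a compass is homeward. We will apply the same inequality to several conflicting poses at once.

**Lemma III.2.** (i) Let $u,u'$ be given by (5) for $(b,g)$ and $(b',g')$, and let $\Delta=\sum_i\big(\angle(b_i,b_i')+\angle(g_i,g_i')\big)$. Then $\|u-u'\|\le2\sqrt\Delta$.

(ii) If $0\notin\operatorname{conv}\mathcal H$, then $h^Tu>0$ for all $h\in\mathcal H$.

*Proof.* (i) The two costs differ by at most $2\Delta$, and hence so do the two objectives $W,W'$ in (5). By strong concavity, both $W(u)-W(u')$ and $W'(u')-W'(u)$ are at least $\frac12\|u-u'\|^2$. Their sum is at most $4\Delta$.

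(ii) Choose a unit vector $v$ and $\alpha>0$ with $h^Tv>\alpha$ on $\mathcal H$. On the compact set of poses with $h^Tv\le\alpha$, the cost has a minimum $\varphi_0>0$. For small $\epsilon>0$,
$$\kappa(\epsilon v)\ge\min(\epsilon\alpha,\varphi_0-\epsilon)>\epsilon^2/2 .$$
Hence $\kappa(u)>0$. For $h\in\mathcal H$ we have $h^Tu\ge\kappa(u)$. ∎

It remains to show that $0\notin\operatorname{conv}\mathcal H$. We use the following condition, which can be checked when the home picture is taken.

**Assumption III.3.** No cubic contains all the home bearings $g_i$.

Equivalently, the $N\times10$ matrix of cubic monomials evaluated at the $g_i$ has rank ten. This holds for almost every snapshot with $N\ge10$, however narrow the field of view. It implies that no conic contains the snapshot.

**Lemma III.4.** Let $(R,h)$ be a pose and $M$ a real $3\times3$ matrix with $\det(My,h,Ry)=0$ for all $y$. Then $P_hM=\lambda P_hR$ for some scalar $\lambda$. If $M\in SO(3)$, then $M^Th=R^Th$.

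*Proof.* Put $L=P_hMR^T$. The vectors $Lz$ and $P_hz$ are linearly dependent for all $z$. Every nonzero $z\perp h$ is then an eigenvector, so $L=\lambda I$ on $h^\perp$. Since $L(z+h)$ is parallel to $z$ for all such $z$, we get $Lh=0$. This is the first claim.

If $M$ is a rotation, then $M^Tz=\lambda R^Tz$ on $h^\perp$ forces $\lambda=\pm1$. Writing $h=z\times z'$ gives $M^Th=\lambda^2R^Th$. ∎

We call poses $(R_j,h_j)$, $j=1,\dots,m$, *opposed* if
$$\sum_j\mu_jh_j=0\quad\text{with all }\mu_j>0,$$
and any $m-1$ of the $h_j$ are linearly independent. Thus $2\le m\le4$. Any minimal set of unit vectors whose convex hull contains $0$ has these properties.

Let $E_j=[h_j]_\times R_j$ be the essential matrices. The *test forms* of an opposed family are
$$\begin{aligned}&\det(R_2y_2,h_1,R_1y_1)&&\text{if }m=2,\\&\det(E_jy_j,E_ly_l,E_ny_n),\quad j<l<n,&&\text{if }m=3,4.\end{aligned} \tag{6}$$
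Setting all the arguments equal to $y$ gives the *test polynomials*, which have degree two or three.

**Lemma III.5.** If the poses are opposed and $\ell(R_ja_j,\beta,h_j)=0$ for all $j$, then the test forms vanish at $y_j=a_j$.

*Proof.* For $m\ge3$, all the vectors $E_ja_j$ are orthogonal to $\beta$ by Lemma III.1. For $m=2$ we have $h_2=-h_1$. If $\beta\ne\pm h_1$, both vectors $R_ja_j$ lie in the plane spanned by $\beta$ and $h_1$. Otherwise $\beta=-h_j$ for some $j$, and Lemma III.1(i) gives $R_ja_j=\beta$. In both cases the determinant is zero. ∎

The next lemma is the central step. It says that the linear relation among the home directions survives when each direction is carried to the world frame by its own rotation.

**Lemma III.6.** If the test polynomials of an opposed family vanish identically, then $\sum_j\mu_jR_j^Th_j=0$.

The proof is in Appendix A. We can now establish the half-space property.

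**Proposition III.7.** Under Assumption III.3, if some pose $(R_0,h_0)$ generates all the $b_i$, then $0\notin\operatorname{conv}\mathcal H$.

*Proof.* Otherwise there is an opposed family of consistent poses. By Lemma III.5 its test polynomials vanish at every $g_i$, so they vanish identically. Lemma III.6 then gives, for every $i$,
$$\sum_j\mu_j\,h_j^T(b_i-R_jg_i)=\Big(\sum_j\mu_jh_j\Big)^Tb_i-\Big(\sum_j\mu_jR_j^Th_j\Big)^Tg_i=0. \tag{7}$$
By Lemma III.1(i), each term on the left is non-negative, hence zero, and $b_i=R_1g_i$.

The pose $(R_0,h_0)$ is also consistent. Therefore $\det(R_1y,h_0,R_0y)$ vanishes at every $g_i$, and hence identically. Lemma III.4 gives $R_1^Th_0=R_0^Th_0$, so $h_0^T(b_i-R_0g_i)=0$. By Lemma III.1, $b_i=R_0g_i=\pm h_0$ for all $i$. All the $g_i$ are then parallel, contrary to the assumption. ∎

This leads to our main result.

**Theorem III.8.** Let $d=3$, with no outliers, and suppose that the snapshot satisfies Assumption III.3. Under occlusions, suppose this for each visible set. Then the continuous law (5) is homeward, and the origin is globally asymptotically stable, in every scene.

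Moreover, for each $\rho>0$ there is $c>0$, depending only on $\rho$, the snapshot and the family of visible sets, such that every trajectory in every scene satisfies
$$\frac{d}{dt}\|x\|\le-c\quad\text{for almost all }t\text{ with }\|x\|\ge r_{\max}/\rho. \tag{8}$$

*Proof.* The true pose is consistent, so the law is homeward by Proposition III.7 and Lemma III.2(ii).

Fix a visible set. The pairs $(b,h)$ that satisfy (1) with $R=I$ and all $\rho_i\in[0,\rho]$ form a compact set. On this set $h^Tu$ is continuous and, by the same two results, positive. Let $c$ be the least of its minima over the finitely many visible sets. The inequality $h^Tv\ge c$ is preserved by convex combinations, which proves (8).

Since $\rho$ is arbitrary, $\|x\|$ is non-increasing and tends to zero. ∎

## IV. OUTLIERS AND UNKNOWN CORRESPONDENCES

To handle $k$ outliers, we let each pose discard $k$ measurements. If correspondences are unknown, we also let it choose them:
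$$\varphi_k(R,h)=\min_{|J|=N-k}\ \sum_{i\in J}\ell(Rg_i,b_i,h), \tag{9}$$
$$\bar\varphi_k(R,h)=\min_{|J|=N-k}\ \min_{\pi}\ \sum_{i\in J}\ell(Rg_{\pi(i)},b_i,h). \tag{10}$$
Here $\pi$ ranges over the injections of $J$ into $\{1,\dots,N\}$. We use these costs in (5) and in the definition of $\mathcal H$. Lemma III.2 holds with the same proof. With (10), the law depends only on the unordered collection of current bearings, as the ALV law does.

**Theorem IV.1.** Let $d=3$, with $k$ outliers. The conclusions of Theorem III.8 hold in each of the following cases.

(a) The cost is (9), $N\ge4k+10$, and no ten home bearings lie on a cubic. Occlusions are allowed if each visible set satisfies these conditions.

(b) The cost is (10), $N\ge4k+69$, there are no occlusions, and the snapshot lies outside a set of measure zero that does not depend on the scene.

*Proof.* Suppose that $(R_0,h_0)$ generates the $b_i$ with $i\in J_0$, where $|J_0|=N-k$. It suffices to show that $0\notin\operatorname{conv}\mathcal H$. The compactness argument of Theorem III.8 then applies, with (1) required for $N-k$ indices.

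Suppose that $0\in\operatorname{conv}\mathcal H$. The ray from $h_0$ through $0$ leaves $\operatorname{conv}\mathcal H$ at a boundary point. This point lies in a supporting plane, so by Carathéodory's theorem it is a convex combination of at most three elements of $\mathcal H$. Hence there is an opposed family of consistent poses which, *together with the true pose*, comprises at most four poses.

Attach to the true pose the set $J_0$ and the true matching $\pi_0=\mathrm{id}$. Attach to each other pose a set and a matching $\pi_j$ of zero cost. The intersection $J$ of these sets has at least $N-4k$ elements. In case (a), this contradicts Proposition III.7 for the landmarks in $J$.

In case (b), write each $g_i$ as a multiple of $(\xi_i,\eta_i,1)$. Outside a set of snapshots of measure zero, this is possible and the $2N$ numbers $\xi_i,\eta_i$ are algebraically independent over $\mathbb Q$. By (2), we may take $R_0=I$. The field $K$ generated by the entries of our poses then has transcendence degree at most $2+3\cdot5=17$. Hence all but at most 17 of the numbers $\xi_i,\eta_i$ are algebraically independent over $K$.

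Call a landmark *special* if it has one of the remaining coordinates. At most $4\cdot17=68$ indices are matched to a special landmark by one of our poses. Since $|J|\ge69$, we can fix $i\in J$ such that none of the bearings $a_j=g_{\pi_j(i)}$, $0\le j\le m$, is special. A multilinear relation over $K$ among the $a_j$ therefore remains true when each distinct landmark in it is replaced by an arbitrary vector.

By Lemma III.5, the test forms vanish at the $a_j$. We claim that $a_1=\dots=a_m$.

- For $m=2$, this holds because the bilinear form in (6) is not zero.
- For $m\ge3$, suppose that in some triple one element differs from the other two, say $a_3\ne a_1,a_2$. Then $\det(E_1y,E_2y,E_3y')=0$ for all $y,y'$, so $w(y)=E_1y\times E_2y$ is always parallel to $h_3$. Now $w\not\equiv0$ (Appendix A, Step 1) and $w(y)\perp E_1y$. Hence $h_3^TE_1=0$, which contradicts the independence of $h_1$ and $h_3$.

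It follows that the test polynomials vanish identically, and the computation (7) gives $b_i=R_1a_1$. The true pose now yields $\det(R_1a_1,h_0,g_i)=0$. As for $m=2$, this forces $a_1=g_i$ and $\det(R_1y,h_0,y)\equiv0$. Lemmas III.4 and III.1 give $g_i=\pm h_0$. Then $\xi_i\in K$, although $g_i=a_0$ is not special, a contradiction. ∎

We have not tried to optimize the constant 69.

## V. SENSITIVITY ANALYSIS

Near a critical scene, an arbitrarily small error can change which pose fits the data best. Our law does not inherit this instability.

**Proposition V.1.** In the setting of Theorem III.8 or IV.1, fix $\rho$ and let $c$ be as in (8). Suppose that the stored and measured bearings are perturbed, with total angular error $\Delta\le c^2/16$ at each instant. Then, in every scene, every trajectory enters the closed ball of radius $r_{\max}/\rho$ around home within time $2\|x(0)\|/c$, and stays in it.

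*Proof.* By Lemma III.2(i), the perturbation changes the velocity by at most $c/2$. Hence (8) holds with $c/2$ in place of $c$. ∎

The admissible noise level depends on the snapshot and on the required relative accuracy $1/\rho$. It does not depend on the scene or on the initial location.

## VI. LOWER BOUNDS

We call a snapshot *blocked* if one measurement $b$ can occur in several scenes, at poses $(R_j,h_j)$, $j=1,\dots,m$, such that $\sum_j\mu_jh_j=0$ with $\mu_j>0$. We say *blocked with $k$ outliers* if $k$ outliers are allowed in each of these scenes. No law, continuous or not, is then homeward in all of them, because $\sum_j\mu_jh_j^Tu(b,g)=0$.

One might hope to converge without being homeward. Under occlusions this does not help.

**Lemma VI.1.** Let $g$ be blocked with $k\ge0$ outliers. There are an arrangement of landmarks, a family of visible sets whose snapshots are rotated copies of $g$, and a point $x_0\ne0$, such that $x(t)\equiv x_0$ is a trajectory with $k$ outliers for every control law.

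*Proof.* Scale the $j$-th scene so that the robot is at distance one from home, and let $\rho_{ij}$ be its ranges. Fix a unit vector $x_0$. For each $j$, choose two rotations $Q$ with $Qh_j=-x_0$ that differ by a half-turn about $x_0$. For each of them, create a visible set with landmarks $\rho_{ij}QR_jg_i$.

At $x_0$, this set can produce the measurement $Qb$, and hence by (2) the velocity $Qu(b,g)$. The mean of the two velocities for index $j$ is $-(h_j^Tu(b,g))\,x_0$. Weighting these means by the $\mu_j$ shows that $0\in F(x_0)$. ∎

**Theorem VI.2.** Let $d=3$.

(a) For $N\le9$, there is a nonempty open set of blocked snapshots. It can be chosen inside an arbitrarily narrow field of view.

(b) For $N\le4k$, there is a nonempty open set of snapshots that are blocked with $k$ outliers.

*Proof.* Part (a) is proved in Appendix B. For (b), let $h_1,\dots,h_4$ be the vertices of a regular tetrahedron on the unit sphere. Split the landmarks into four groups of size at most $k$, and take $g_i$ near $h_j$ when $i$ is in group $j$. Put $b_i=-g_i$ and $R_j=2h_jh_j^T-I$.

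If $i$ is not in group $j$, then $\rho_i=-1/(2h_j^Tg_i)$ is positive and $\rho_iR_jg_i+h_j=\rho_ib_i$. Thus $b$ occurs at the pose $(R_j,h_j)$, with group $j$ as the outliers. Finally, $\sum_jh_j=0$. ∎

Ten is therefore the least number of landmarks for which almost every snapshot admits a law that is homeward in every scene. In the same sense, the coefficient 4 in both parts of Theorem IV.1 is optimal.

## VII. THE 2-D CASE

In the plane, we call a scene *concyclic* if its landmarks lie on a circle through home. Such scenes must be excluded, because an arc of locations around home then gives the same picture up to rotation. With a compass, 2-D and 3-D homing behave alike [1]. Without one, they do not.

**Theorem VII.1.** Let $d=2$, with $N\ge3$ distinct home bearings and no occlusions or outliers. A continuous control law that makes the origin globally asymptotically stable in every non-concyclic scene exists if and only if $0\in\operatorname{conv}\{g_i\}$, that is, if and only if home is in the convex hull of the landmarks. In that case, (5) is such a law.

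*Proof.* Necessity is proved in Appendix C. For sufficiency we use the Fermat–Weber weights of [9]. Let $\sum_i\lambda_ig_i=0$ with all $\lambda_i\ge0$ and, say, $\lambda_1>0$. Put $\bar b=\sum_i\lambda_ib_i$. Every consistent pose satisfies
$$h^T\bar b=\sum_i\lambda_ih^T(b_i-Rg_i)\ge0.$$
Equality forces $Rg_1=b_1$, which in the plane determines $R$.

Suppose that $(R_0,h_0)$ generates $b$, and that $\sum_j\mu_jh_j=0$ for some consistent poses and $\mu_j>0$. Equality then holds for all these poses, so they share one rotation $R_1$. Thus (7) holds, and $b_i=R_1g_i$ for all $i$. Hence $\bar b=0$, equality holds for $(R_0,h_0)$ too, and $R_0=R_1$. Lemma III.1(ii) gives $R_0g_i=\pm h_0$ for all $i$, which is impossible for three distinct bearings.

So $0\notin\operatorname{conv}\mathcal H$, and we conclude as in Theorem III.8. ∎

The theorem does not rule out switching schemes such as [6], time-varying laws, or laws that exclude further scenes.

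## VIII. CONCLUSIONS

We have shown that 3-D visual homing needs neither a compass nor an unambiguous relative pose. If the home bearings are not on a cubic, one continuous memoryless law decreases the distance to home in every scene. With sufficiently many generic home bearings, it needs no correspondences and tolerates any fraction of outliers below one quarter. In 2-D, continuous memoryless homing in all non-concyclic scenes is limited to the convex hull of the landmarks.

Several questions remain. The constant in (8) comes from compactness, and we have not obtained a rate of convergence near home. The law requires a global minimization over the five-dimensional space of poses, and we have not studied its efficient implementation. We also do not know the least number of landmarks needed without correspondences, or whether fewer than ten suffice when there are no occlusions and the robot may temporarily move away from home.

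## APPENDIX

### A. Proof of Lemma III.6

For $m=2$, we have $h_2=-h_1$ and $\mu_1=\mu_2$, and the claim is Lemma III.4 with $M=R_2$. Let $m\ge3$, so that the $h_j$ are pairwise independent. Each $E_j$ has rank two, and its left kernel is spanned by $h_j$.

***Step 1) A common normal.*** Put $w(y)=E_1y\times E_2y$. If $w\equiv0$, then for generic $y$ the vector $E_1y$ would be orthogonal to both $h_1$ and $h_2$, contradicting $\operatorname{rank}E_1=2$. So $w\not\equiv0$.

Divide $w$ by the greatest common divisor of its components. This gives a homogeneous polynomial vector $p(y)$ of degree 0, 1 or 2, with coprime components. Since $w(y)^TE_jy=\det(E_1y,E_2y,E_jy)\equiv0$, we have
$$p(y)^TE_jy\equiv0\quad\text{for all }j. \tag{11}$$
If $p$ were constant, it would be parallel to every $h_j$. So its degree is not zero.

***Step 2) Degree two is impossible.*** In this case the components of $w$ are coprime. Where $w(y)\ne0$, (11) gives $E_jy=\alpha_j(y)E_1y+\beta_j(y)E_2y$ with rational coefficients. Now $\alpha_jw=E_jy\times E_2y$ is a quadratic polynomial vector, so coprimality forces $\alpha_j$ to be constant. The same holds for $\beta_j$. Thus
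$$E_j=\alpha_jE_1+\beta_jE_2 .$$

Suppose that $m=4$. The identity
$$h_jh_j^T=\tfrac12\operatorname{tr}(E_jE_j^T)I-E_jE_j^T$$
expresses each $h_jh_j^T$ as a combination of three fixed matrices, with coefficients $\alpha_j^2$, $\alpha_j\beta_j$, $\beta_j^2$. The four matrices $h_jh_j^T$ are therefore dependent. But in the basis $h_1,h_2,h_3$, the first three are the diagonal matrix units, while the fourth has nonzero off-diagonal entries. This is a contradiction.

Suppose that $m=3$. The left kernels of the $E_j$ are distinct, so $\alpha_3\beta_3\ne0$. Put $n=h_1\times h_2$. From $(\mu_1h_1+\mu_2h_2)^TE_3=0$ we obtain
$$\alpha_3\mu_2\,n^TR_1=\beta_3\mu_1\,n^TR_2 .$$
On the plane $n^TR_1y=0$, the four vectors $h_1,h_2,R_1y,R_2y$ are thus orthogonal to $n$. Both $E_1y$ and $E_2y$ are then parallel to $n$, so $w(y)=0$. Hence the linear form $n^TR_1y$ divides $w$, again a contradiction.

***Step 3) Degree one.*** We are left with $p(y)=My$, where $\operatorname{rank}M\ge2$ by coprimality. By (11) and Lemma III.4, $P_{h_j}M=\lambda_jP_{h_j}R_j$, and $\lambda_j\neq0$ because of the rank. Hence
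$$\|M^Tz\|^2=\lambda_j^2\|z\|^2\quad\text{for all }z\perp h_j .$$
Any two of the planes $h_j^\perp$ share a line, so all the $\lambda_j^2$ have a common value $\lambda^2$. The quadratic form $\|M^Tz\|^2-\lambda^2\|z\|^2$ vanishes on three distinct planes, so it is zero. After rescaling $p$, we may therefore assume $M\in SO(3)$.

Lemma III.4 now gives $R_j^Th_j=M^Th_j$ for all $j$, and
$$\sum_j\mu_jR_j^Th_j=M^T\sum_j\mu_jh_j=0. \qquad ∎$$

### B. Proof of Theorem VI.2(a)

It suffices to treat $N=9$, since deleting landmarks preserves both openness and the property of being blocked.

Call a vector *horizontal* if it is orthogonal to $e_3$. For $j=1,2,3$, let $\tau_j=(\cos\frac{2\pi j}3,\sin\frac{2\pi j}3,0)$. For triples of vectors $a=(a_j)$ and $n=(n_j)$, define
$$C_{a,n}(y)=\sum_j(a_j^Ty)\prod_{l\ne j}(n_l^Ty),\qquad \sigma(a,n)=\sum_j\frac{a_j^Tn_j}{\|n_j\|^2}.$$
We work near the base point $a_j^0=e_3\times\tau_j$, $n_j^0=e_3+\tau_j$.

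***Step 1) From a cubic to three scenes.*** We claim that there are neighborhoods $\mathcal U$ of $(a^0,n^0)$ and $V$ of $e_3$ with the following property. If $(a,n)\in\mathcal U$ and $a_j\perp n_j$ for all $j$, then every snapshot contained in $V$ and in the zero set of $C_{a,n}$ is blocked.

The numbers $\mu_j=\|a_j\|/\|n_j\|$ are close to $1/\sqrt2$, so they are the sides of a nearly equilateral triangle. Hence there are horizontal unit vectors $h_j$, close to $\tau_j$, with $\sum_j\mu_jh_j=0$. Let $R_j$ be the rotation that takes $n_j/\|n_j\|$ to $e_3$ and $a_j/\|a_j\|$ to $e_3\times h_j$.

For a unit vector $y$ near $e_3$, put $p_j=R_jy/(e_3^TR_jy)$. In the plane $e_3^Tp=1$, the line $p_j+\mathbb Rh_j$ has the equation
$$\mu_j(e_3\times h_j)^Tp=\frac{a_j^Ty}{n_j^Ty}.$$
The three left sides sum to zero. If $C_{a,n}(y)=0$, so do the right sides. The three lines then meet at a single point $p=p_j+\lambda_jh_j$.

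At the base point and for $y=e_3$, we have $p_j=e_3-\tau_j$, $p=e_3$ and $\lambda_j=1$. By continuity, $\lambda_j>0$ and $e_3^TR_jy>0$ if $\mathcal U$ and $V$ are small. The bearing $p/\|p\|$ then satisfies (1) for all three poses, with home bearing $y$ and positive ranges $1/(\lambda_je_3^TR_jy)$. Applying this to each $g_i$ proves the claim.

***Step 2) These cubics fill an open set.*** Let $\xi_j(y)=\tau_j^Ty$ and $\eta_j(y)=(e_3\times\tau_j)^Ty$. Expanding in polar coordinates shows that, for every scalar $z$,
$$\sum_j\eta_j\prod_{l\ne j}(z+\xi_l)=-3\eta_1\eta_2\eta_3=:C_0(y). \tag{12}$$
Add the same small horizontal vector $s$ to each $n_j^0$. By (12) with $z=(e_3+s)^Ty$, the cubic remains $C_0$. On the other hand,
$$\sigma=\frac12\sum_j\frac{\eta_j(s)}{1+\|s\|^2/2+\xi_j(s)},$$
which by (12) has the sign of $C_0(s)$. Thus $\sigma$ takes both signs on the fiber over $C_0$, arbitrarily near the base point.

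Next, the map $(a,n)\mapsto C_{a,n}$ is a submersion at the base point. To see this, use the coordinates $q_j=(n_j^0)^Ty$. Varying $a$ produces every cubic monomial except the three cubes. Moving $n_1$ in the direction $n_2^0$ produces $q_2(\eta_2q_3+\eta_3q_2)$. Since $\eta_3=(q_1-q_2)/\sqrt3$, this contains $q_2^3$ and no other cube. The other two cubes follow by symmetry.

The base point therefore has arbitrarily small neighborhoods that are products of a ball of cubics and a connected fiber. By continuity, $\sigma$ takes both signs on all the fibers close to the central one, so it vanishes somewhere on each. At such a point, replace $a_j$ by
$$a_j-\frac{a_j^Tn_j}{\|n_j\|^2}\,n_j .$$
This small change makes $a_j\perp n_j$. It alters the cubic by $-\sigma\prod_j(n_j^Ty)=0$. Hence every cubic form near $C_0$ equals $C_{a,n}$ for some $(a,n)$ as in Step 1.

***Step 3) Choice of the snapshot.*** In $V\setminus\{e_3\}$, choose four distinct bearings with $\eta_1=0$, three with $\eta_2=0$, and two with $\eta_3=0$. A cubic form vanishing at all nine is divisible successively by $\eta_1$, $\eta_2$ and $\eta_3$. The $9\times10$ matrix of cubic monomials therefore has rank nine, with kernel spanned by $C_0$.

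Every nearby snapshot then lies on a cubic near $C_0$, and is blocked by Steps 1 and 2. The neighborhood $V$ can be taken arbitrarily small. ∎

### C. Proof of necessity in Theorem VII.1

Suppose that $0\notin\operatorname{conv}\{g_i\}$ and that a law $u$ as in the theorem exists. After a rotation, the $g_i$ have distinct polar angles $\gamma_i\in(0,\pi)$. A scene is concyclic exactly when $r_i=\alpha\cos\gamma_i+\beta\sin\gamma_i$ for some $\alpha,\beta$ and all $i$.

Fix $\epsilon>0$ with $3\epsilon<\pi-\max_i\gamma_i$. For $\delta\in\mathbb R^N$, let $b(\delta)$ be the bearings with angles $\gamma_i+\delta_i$. Put
$$f(\delta)=u(b(\delta),g),\qquad U=(-\epsilon,\epsilon)^N\setminus\mathbb R\mathbf 1 .$$

***Step 1) The map $f$ has no zero on $U$.*** Let $\delta\in U$ and $\theta\in(\epsilon,2\epsilon)$, and consider the scene
$$r_i=\frac{\sin(\gamma_i+\delta_i+\theta)}{\sin(\delta_i+\theta)}=\cos\gamma_i+\sin\gamma_i\cot(\delta_i+\theta)>0 .$$
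By the law of sines, the landmarks are seen from $(1,0)$ at the angles $\gamma_i+\delta_i+\theta$. With a suitable attitude, the robot there measures $b(\delta)$. If the scene is not concyclic, then $(1,0)$ cannot be an equilibrium, so $f(\delta)\ne0$.

The scene is concyclic only if the vector $(\cot(\delta_i+\theta))_i$ lies in the span $S$ of $\mathbf 1$ and $(\cot\gamma_i)_i$. Suppose that this holds for all $\theta\in(\epsilon,2\epsilon)$. By analytic continuation, the residue of this vector at $\theta=-\delta_1$ lies in $S$. That residue is the indicator vector of $\{i:\delta_i=\delta_1\}$.

A vector in $S$ is either constant or has pairwise distinct entries. Since $N\ge3$, the indicator vector must be constant, which contradicts $\delta\notin\mathbb R\mathbf 1$.

***Step 2) Loops around home.*** Fix a non-concyclic scene and take $R=I$. Near home, the closed loop is $\dot x=f(\delta(x))$, where
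$$\delta(x)=Lx+O(\|x\|^2),\qquad (Lx)_i=\frac{(\sin\gamma_i,\,-\cos\gamma_i)\,x}{r_i}.$$
For $x\ne0$, the vector $Lx$ is not zero, because the $g_i$ are not all parallel. It is not a nonzero multiple of $\mathbf 1$ either, because the scene is not concyclic. Hence $\delta$ maps every sufficiently small circle around home to a loop in $U$.

A continuous planar vector field has winding number one along small circles around an asymptotically stable equilibrium ([19, §52], [20, §11.1]). So $f$ has winding number one along this loop.

***Step 3) The contradiction.*** The inclusion of $U$ in $\mathbb R^N\setminus\mathbb R\mathbf 1$ is a homotopy equivalence, so $U$ has the homotopy type of the sphere $S^{N-2}$.

For $N\ge4$, the loop is contractible in $U$. By Step 1 the winding number is zero, a contradiction.

For $N=3$, the loop turns once around the line $\mathbb R\mathbf 1$, in a direction given by the sign of $\det[\mathbf 1\ L]$. The winding number of $f$ is therefore $\nu\operatorname{sign}\det[\mathbf 1\ L]$, where the integer $\nu$ does not depend on the scene. But
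$$r_1r_2r_3\det[\mathbf 1\ L]=\det\big[(r_i)\ \ (\sin\gamma_i)\ \ (-\cos\gamma_i)\big]$$
is a nonzero linear function of the ranges, and it vanishes at the positive vector $r_i=\sin\gamma_i$. It thus takes both signs on non-concyclic scenes. This requires both $\nu=1$ and $\nu=-1$, a contradiction. ∎
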